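# Optimal work of ILU multisplitting methods for symmetric M-matrices: $K+1$ splittings against $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonstationary multisplitting methods built from incomplete LU (ILU) factorizations of a symmetric M-matrix of order $n$. The zero patterns, weighting matrices and inner iteration counts are arbitrary. The relaxation parameters lie in $(0,2/(1+\rho_J)]$, where $\rho_J$ is the Jacobi spectral radius. Work means the cost of residuals and triangular solves; set-up is not counted, and Krylov acceleration is excluded. For every such matrix, a min–max formula gives the least worst-case work needed to halve the energy norm of the error, up to an absolute constant. For any prescribed elimination ordering, a cycle of $O(\log n)$ nested patterns, computable in polynomial time, is optimal up to a constant, and $K$ patterns suffice up to a factor $O(n^{1/(K+1)})$. This exponent is sharp for every fixed $K$. There are sparse matrices on which $K+1$ factorizations need work $O(n^{2-1/(K+1)}\log n)$, whereas any $K$ factorizations, in any orderings, need $\Omega(n^2/\log^8 n)$.

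**MSC:** 65F10; 65F08; 65F50

**Keywords:** Multisplitting; M-matrix; ILU factorization; Zero pattern; Lower bound

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a linear system with a large sparse nonsingular matrix $A\in\mathbb R^{n\times n}$. The multisplitting method of O'Leary and White [1] solves (1.1) by combining several splittings of $A$ through diagonal weights. Its convergence theory was developed for M-matrices in [2], for relaxed methods in [3], and for two-stage and nonstationary methods in [4,5]. Yun [7] took the splittings from the ILU factorizations of Meijerink and van der Vorst [6]. Cheng, Huang, Jing and Zhang [8] gave each of $K$ splittings its own relaxation parameter, added an outer parameter, and treated arbitrary zero pattern sets $Q_1,\dots,Q_K$.

These results admit a very large family of methods, but they do not tell us which member to use. Comparison theorems such as those of Elsner [9] compare convergence factors without regard to cost, and patterns are usually chosen by levels of fill or by drop tolerances (see [10] for a recent account). We therefore ask how fast the best method of the family is, how to find it, and how large $K$ has to be.

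We answer these questions for symmetric M-matrices, with relaxation parameters at most $2/(1+\rho_J)$. The task is to halve the energy norm of the error, and the work is that of the residuals and triangular solves.

1. The optimal worst-case work lies between $W^*/16$ and $5W^*$, where $W^*$ is a min–max quantity that involves only one factorization at a time (Theorem 3.1). One right-hand side is hard for all methods simultaneously. The lower bound therefore also covers adaptive choices of patterns, weights, parameters and inner counts.
2. For a prescribed ordering, a fixed cycle of $O(\log n)$ nested patterns halves every error with work at most $13W^*$. It can be computed in polynomial time (Theorem 3.2).
3. For a prescribed ordering, using only $K$ patterns loses a factor $O(n^{1/(K+1)})$ at most (Theorem 3.3). Up to logarithms, $K+1$ factorizations can beat any $K$ factorizations by this factor, even if the latter have their own orderings (Theorem 4.1). In particular, the best single ILU splitting can lose a factor $n^{1/2-o(1)}$.

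We also estimate $W^*$ for naturally ordered Laplacians. In three dimensions, no method of the family in that ordering saves more than a logarithmic factor over the Jacobi method (Theorem 4.2).

Several ingredients have precedents. Additive and multiplicative methods for a given space decomposition are compared in [11]. The upper bound in Theorem 3.1 is the greedy argument of [12], and semidefinite programs like (3.5) are used in [13] to optimize sampling probabilities. Lemma 3.1 combines the fill paths of Rose and Tarjan [14] with walk expansions, which were applied to nonstationary iterations in [15]. Supermodularity of the inverses of principal submatrices of a symmetric M-matrix is due to Atamtürk and Gómez [16], and it is combined with the Lovász extension [18] in [17]. We use the same idea for incomplete factorizations. That graphs without small separators force quadratic fill goes back to [19]. We know of no earlier matching work bounds for the whole family in [7,8], or of a sharp dependence on $K$.

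Section 2 describes the methods and collects known facts. Section 3 contains the general bounds and the construction. Section 4 treats two families of examples, and Section 5 concludes.

## 2. Notation and preliminaries

Throughout, $n\ge2$. The relation $X\le Y$ is entrywise. For symmetric matrices, $X\preceq Y$ ($X\prec Y$) means that $Y-X$ is positive semidefinite (definite). An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. An H-matrix is a matrix whose comparison matrix $\langle A\rangle$, with diagonal entries $|a_{ii}|$ and other entries $-|a_{ij}|$, is an M-matrix.

We write $\mathbf 1$ for the vector of ones, $\operatorname{nnz}(A)$ for the number of nonzeros, and $\rho(\cdot)$ for the spectral radius. We put $\rho_J=\rho(I-\operatorname{diag}(A)^{-1}A)$. A symmetric M-matrix is positive definite, and $\|\cdot\|_A$ denotes both the energy norm $(x^TAx)^{1/2}$ and the induced matrix norm.

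**Definition 2.1.** A *pattern* is a set $F\subseteq\{1,\dots,n\}^2$ together with an ordering of the indices. Its *domain* is $J=\{i:(i,i)\in F\}$. Gaussian elimination of the principal submatrix $A[J]$ in that ordering, with all entries outside $F$ discarded, gives the ILU factorization $A[J]=LU-N$. We let $G_A(F)$, or simply $G(F)$, be $(LU)^{-1}$ bordered by zeros to order $n$. For an empty domain, $G(F)=0$. We put $\bar F=F\cup F^T$, with the same ordering, and call $F$ *symmetric* if $F=\bar F$.

When $F$ contains the whole diagonal, its complement is a zero pattern set in the sense of [8]. Smaller domains describe subdomain solvers.

One step with the pattern $F$ is charged

$$c(F)=c_0+\sum_{(i,j)\in F}c_{ij}, \tag{2.1}$$

where $c_0$ and $c_{ij}=c_{ji}$ are nonnegative integers and $c_0+c_{ii}\ge1$ for all $i$. Thus $c(\bar F)\le2c(F)$. The cost of the complete pattern is denoted by $c_{\max}$.

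The *standard cost* has $c_0=\operatorname{nnz}(A)$, $c_{ii}=0$ and $c_{ij}=1$ for $i\ne j$. It counts one residual and two triangular solves, and it satisfies $\max(n,|F|)\le c(F)\le2n^2$. To charge only for the residual on the domain, one may instead take $c_0=0$ and let $c_{ii}$ be the number of nonzeros in row $i$.

In the following algorithm, $A=M_k-N_k$, where $M_k$ is an M-matrix and $N_k\ge0$. The $E_k$ are nonnegative diagonal matrices with sum $I$. For each $i$, the counts $s(k,i)\ge0$ are not all zero.

**Algorithm 2.1** (cf. [8]). *Nonstationary ILU multisplitting with $K+1$ relaxation parameters*

> Choose $x^{(0)}$.
> For $i=1,2,\dots$
> &emsp;For $k=1,\dots,K$
> &emsp;&emsp;$y^{(k,0)}=x^{(i-1)}$
> &emsp;&emsp;For $j=1,\dots,s(k,i)$
> &emsp;&emsp;&emsp;$y^{(k,j)}=y^{(k,j-1)}+\omega_kG_{M_k}(F_k)\big(b+N_kx^{(i-1)}-M_ky^{(k,j-1)}\big)$
> &emsp;$x^{(i)}=\omega\sum_kE_ky^{(k,s(k,i))}+(1-\omega)x^{(i-1)}$

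**Definition 2.2.** A *run* is a finite sequence of outer steps of Algorithm 2.1. All data, including $K$, $F_k$, $M_k$, $E_k$, $\omega_k$ and $\omega$, may change from one outer step to the next. The relaxation parameters must lie in $(0,2/(1+\rho_J)]$ for the standard cost, and in $(0,1]$ for any other cost. The *work* of the run is the sum of $c(F_k)$ over all inner steps. Its *error matrix* $H$ maps the initial error $A^{-1}b-x^{(0)}$ to the final error.

**Remark 2.1.** With full domains, Algorithm 2.1 is Algorithm 2.4 of [8] with ILU inner splittings. If also $M_k=A$, it is Algorithm 2.3 of [8] with ILU splittings. For the standard cost, our parameter range contains those of [8, Theorems 3.2 and 3.3].

**Algorithm 2.2.** *The cycle of the patterns $F_1,\dots,F_L$*

> Cycle$(0)$: do nothing.
> Cycle$(k)$: call Cycle$(k-1)$; set $x\leftarrow x+\tfrac12G(F_k)(b-Ax)$; call Cycle$(k-1)$.
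> Execute Cycle$(L)$.

**Remark 2.2.** Each update is an outer step of Algorithm 2.1 with one active splitting, $M_k=A$, $E_k=I$, $\omega_k=\frac12$ and $\omega=1$. Updates with an empty domain are omitted. Hence the cycle is a run in which $F_k$ is used at most $2^{L-k}$ times.

We shall use four known results.

**Lemma 2.1** ([21]). *Principal submatrices and Schur complements of an M-matrix $A$ are M-matrices. So is every matrix $A'\ge A$ with nonpositive off-diagonal entries. If $A=M-N$ with $M^{-1}\ge0$ and $N\ge0$, then $\rho(M^{-1}N)<1$.*

**Lemma 2.2** (see [8, Lemmas 2.6 and 2.7]). *For an H-matrix $A$ and a pattern with full domain, the ILU factorizations $A=LU-N$ and $\langle A\rangle=\tilde L\tilde U-\tilde N$ exist, and $|(LU)^{-1}N|\le(\tilde L\tilde U)^{-1}\tilde N$.*

**Lemma 2.3** (ellipsoid method; [22, Section 4.3]). *Let $f$ be a concave function from a full-dimensional rational polytope to $[0,1]$, with Lipschitz constant $1$ in the maximum norm. Suppose that an oracle evaluates $f$ to any prescribed accuracy. Then a rational point $p$ of the polytope and a rational $\mu$ with $\max f-\varepsilon\le\mu\le f(p)$ can be found in oracle time polynomial in $\log(1/\varepsilon)$ and the encoding length of the polytope.*

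**Lemma 2.4** (Gabber and Galil; see [23, Section 8]). *For every perfect square $m$ there is a symmetric stochastic matrix $\Theta_m$ of order $m$ with at most nine nonzeros per row. Its eigenvalue $1$ is simple, and its other eigenvalues lie in $[0,0.95]$.*

Here $\Theta_m$ is the lazy random walk on the 8-regular Margulis graph, whose second adjacency eigenvalue is at most $5\sqrt2$.

## 3. Optimal work of nonstationary ILU multisplitting methods

We begin by expressing $G(F)$ as a sum over walks. Write $A=D-B$, where $D=\operatorname{diag}(d_i)$ has positive diagonal and $B\ge0$. The diagonal of $B$ need not vanish. For a walk $\pi=(i_0,\dots,i_q)$ with $q\ge0$, put

$$\operatorname{wt}(\pi)=\frac{b_{i_0i_1}\cdots b_{i_{q-1}i_q}}{d_{i_0}\cdots d_{i_q}}.$$

Let $V(\pi)$ be the set of pairs $(i_r,i_s)$, $r\le s$, such that every $i_t$ with $r<t<s$ strictly precedes both $i_r$ and $i_s$ in the ordering. We call $\pi$ *admissible* for $F$ if $V(\pi)\subseteq F$. Every segment of an admissible walk is admissible.

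**Lemma 3.1.** *Let $A$ be an M-matrix. For every pattern $F$, the ILU factorization exists, its pivots are positive, $N\ge0$, and*

$$G(F)_{ij}=\sum_{\pi:\,i\to j,\ V(\pi)\subseteq F}\operatorname{wt}(\pi). \tag{3.1}$$

**Proof.** Admissible walks stay in the domain. We may therefore assume that the domain is full and the ordering is natural. We use induction on the order of $A$.

Put $a=a_{11}=d_1-b_{11}>0$. The walks $(1,\dots,1)$ have total weight $1/a$, which settles order one. For $i,j>1$, put $f_i=b_{i1}$ if $(i,1)\in F$ and $g_j=b_{1j}$ if $(1,j)\in F$, and let these numbers be zero otherwise. After the first pivot, the elimination continues on

$$A'=D_{22}-B',\qquad B'=B_{22}+fg^T/a.$$

Entries outside $F$ are never used, so it does not matter when they are discarded. The matrix $A'$ dominates the Schur complement and is an M-matrix by Lemma 2.1. Let $A'=L'U'-N'$ be its ILU factorization, and put $G'=(L'U')^{-1}$. Then

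$$LU=\begin{pmatrix}a&-g^T\\-f&L'U'+fg^T/a\end{pmatrix},\qquad
G(F)=\begin{pmatrix}1/a+g^TG'f/a^2&g^TG'/a\\G'f/a&G'\end{pmatrix}. \tag{3.2}$$

The first identity and $N'\ge0$ give $N\ge0$.

Let $\pi$ visit an index other than $1$, and delete all its $1$'s to obtain $\pi'$. Since $1$ comes first in the ordering, $\pi$ is admissible exactly when $\pi'$ is admissible and all steps of $\pi$ into and out of $1$ belong to $F$.

Now fix an admissible $\pi'$ and sum over the admissible $\pi$ that produce it. A step $i\to j$ of $\pi'$ is either direct or passes through a string of $1$'s, so it contributes $b_{ij}+f_ig_j/a=b'_{ij}$. An initial string of $1$'s followed by $j$ contributes $g_j/a$. A final string preceded by $i$ contributes $f_i/a$. By the induction hypothesis, the sums in (3.1) are the four blocks of $G(F)$ in (3.2). □

**Lemma 3.2.** *Let $A$ be an M-matrix.*

(a) *If $F\subseteq F'$ have the same ordering, then $0\le G(F)\le G(F')\le A^{-1}$. If $M\ge A$ is an M-matrix, then $G_M(F)\le G_A(F)$.*

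(b) *$I-G(F)A\ge0$ and $I-AG(F)\ge0$.*

(c) *If $A$ and $F$ are symmetric, then $G(F)$ is symmetric and $0\preceq G(F)\prec2A^{-1}$.*

**Proof.** Part (a) follows from (3.1), since the complete pattern gives $A^{-1}$.

The rows of $I-G(F)A$ indexed by the domain $J$ consist of the nonnegative blocks $(LU)^{-1}N$ and $-(LU)^{-1}A[J,J^c]$. The other rows are rows of $I$. The columns of $I-AG(F)$ have the analogous form, which proves (b).

Symmetry and semidefiniteness in (c) follow from (3.2) by induction. The block triangular form just described and Lemma 2.1 show that all eigenvalues of $G(F)A$ are less than $2$. □

From now on, **$A$ is a symmetric M-matrix** unless stated otherwise. For symmetric $P$, put

$$\lambda(P)=\min_{v\ne0}\frac{v^TPv}{v^TA^{-1}v}.$$

This is the smallest eigenvalue of $AP$.

**Lemma 3.3.** *Let $P$ be a nonnegative combination of matrices $G(F)$ with symmetric $F$.*

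(a) *The minimum $\lambda(P)$ is attained at some $v\ge0$. Hence $\lambda(P')\le\lambda(P)$ for every symmetric $P'\le P$.*

(b) *If $u=A^{-1}\mathbf 1$ and $\varepsilon>0$, then $\lambda(P-\varepsilon uu^T)$ is a simple eigenvalue of $A(P-\varepsilon uu^T)$, with a positive eigenvector.*

**Proof.** By Lemma 3.2(b), $\alpha I-AP\ge0$ for large $\alpha$. Since $u>0$, the matrix $\alpha I-AP+\varepsilon\mathbf 1u^T$ is positive. Both matrices have real spectra, and the claims follow from the Perron–Frobenius theorem. □

The next lemma is the source of all our lower bounds. It bounds the progress of a whole run by a sum of contributions of its individual factorizations.

**Lemma 3.4.** *Suppose that a run has $\ell$ inner steps, with patterns $F_1,\dots,F_\ell$, and that its parameters are at most $1+\eta$, where $\eta\ge0$. Let $v\ge0$ satisfy $v^TA^{-1}v=1$, and put $\sigma=\sum_{t=1}^\ell v^TG(\bar F_t)v$. Then*

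$$\|HA^{-1}v\|_A\ge1-2\sigma-\tfrac12\big(\exp(4\eta\ell)-1\big). \tag{3.3}$$

*If $\eta=0$, then also $\rho(H)\ge1-4\sigma$.*

**Proof.** Number the inner steps in the order in which Algorithm 2.1 lists them. Put

$$G_t=G(\bar F_t),\qquad T_t=I-G_tA,\qquad \Pi=T_\ell\cdots T_1,\qquad \mathcal C=\{y:Ay\ge0\}.$$

Vectors in $\mathcal C$ are nonnegative. By Lemma 3.2, $T_t$ maps $\mathcal C$ into itself and $T_ty\le y$ for $y\in\mathcal C$. In Steps 1–3 we assume $\eta=0$.

*Step 1: comparison with a sequential method.* Let $e$ be the error at the start of an outer step. An inner step replaces the local error $z$ by $(1-\omega_k)z+\omega_k\Phi(z,e)$, where

$$\Phi(z,e)=(I-G'M_k)z+G'N_ke,\qquad G'=G_{M_k}(F_t)\le G_t.$$

Both coefficient matrices of $\Phi$ are nonnegative. For $y\in\mathcal C$ we have $\Phi(y,y)=y-G'Ay$, and hence $T_ty\le\Phi(y,y)\le y$. The outer update is a componentwise convex combination.

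Start the run with an error $y_0\in\mathcal C$, and put $y_t=T_ty_{t-1}$. By induction, every error vector computed from the first $t$ inner steps lies between $y_t$ and $y_0$. Therefore

$$H\ge0,\qquad Hy\ge\Pi y\quad(y\in\mathcal C). \tag{3.4}$$

*Step 2: the energy estimate.* Take $y_0=A^{-1}v$, and put $r_t=Ay_{t-1}\ge0$. Since $T_tG_t\ge0$,

$$\|y_{t-1}\|_A^2-\|y_t\|_A^2=r_t^TG_tr_t+r_t^TT_tG_tr_t\ge r_t^TG_tr_t.$$

Let $\delta=1-v^Ty_\ell=\sum_tv^TG_tr_t$. Then $0\le\delta\le1$ and $\|y_\ell\|_A\ge v^Ty_\ell=1-\delta$. The Cauchy–Schwarz inequality gives

$$\delta^2\le\sigma\sum_tr_t^TG_tr_t\le\sigma\big(1-(1-\delta)^2\big)\le2\sigma\delta.$$

Thus $\delta\le2\sigma$. By (3.4), $\|Hy_0\|_A\ge v^THy_0\ge1-2\sigma$.

*Step 3: the spectral radius.* The adjoint of $\Pi$ in the energy inner product is $\Pi^*=T_1\cdots T_\ell$. The nonnegative matrix $Y=\Pi^*\Pi$ preserves $\mathcal C$, and $Yy\le\Pi y\le Hy$ for $y\in\mathcal C$. By induction, $Y^ju\le H^ju$ for all $j$, where $u=A^{-1}\mathbf 1>0$. Hence

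$$\rho(H)\ge\rho(Y)=\|\Pi\|_A^2\ge(1-\delta)^2\ge1-4\sigma.$$

*Step 4: over-relaxation.* Let $\eta>0$. Compare the run with the one in which every parameter above $1$ is replaced by $1$, starting both from $y_0=A^{-1}v$. Mark the quantities of the second run by a superscript $0$.

There are at most $2\ell$ inner and outer updates. Each has the form $\omega\Phi+(1-\omega)z$. Here $z$ is an earlier vector, and $\Phi$ is a nonnegative linear function of earlier vectors that is at most $y_0$ when all its arguments equal $y_0$.

Suppose that corresponding vectors differ in modulus by at most $\varepsilon_qy_0$ during the first $q$ updates. An update with $\omega\le1$ preserves this bound. For $\omega>1$, the new difference is

$$\omega(\Phi-\Phi^0)+(1-\omega)(z-z^0)+(\omega-1)(\Phi^0-z^0).$$

By Step 1, both $\Phi^0$ and $z^0$ lie between $0$ and $y_0$. We may therefore take $\varepsilon_0=0$ and $\varepsilon_{q+1}=(1+2\eta)\varepsilon_q+\eta$. This gives $\varepsilon_{2\ell}\le\frac12(\exp(4\eta\ell)-1)$. Finally, $v^THy_0\ge v^TH^0y_0-\varepsilon_{2\ell}$, and Step 2 yields (3.3). □

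Fix a nonempty set $\mathcal O$ of permitted orderings, for example one ordering or all of them. Let $\mathcal F$ be the finite set of symmetric patterns with nonempty domain and ordering in $\mathcal O$. Define

$$W^*=\min\Big\{\sum_{F\in\mathcal F}a_Fc(F):\ a_F\ge0,\ \sum_{F\in\mathcal F}a_FG(F)\succeq A^{-1}\Big\}. \tag{3.5}$$

The complete pattern shows that $W^*\le c_{\max}$. For the standard cost, the diagonal pattern shows that

$$W^*\le\operatorname{nnz}(A)/(1-\rho_J). \tag{3.6}$$

**Theorem 3.1.** *Let $A$ be a symmetric M-matrix. Then*

$$W^*=\max_{0\ne v\ge0}\ \min_{F\in\mathcal F}\ c(F)\,\frac{v^TA^{-1}v}{v^TG(F)v}, \tag{3.7}$$

*where a zero denominator gives $+\infty$. Runs whose orderings belong to $\mathcal O$ have the following properties.*

(i) *For every $b$ and $x^{(0)}$, some run of work at most $5W^*$ halves the energy norm of the error.*

(ii) *Let $b$ be a maximizer in (3.7), and let $x^{(0)}=0$. Every run of work $W$ leaves an error of energy norm at least $(1-8W/W^*)\|A^{-1}b\|_A$. In particular, halving this error requires $W\ge W^*/16$.*

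(iii) *Every run of work $W$ with parameters at most $1$ satisfies $\rho(H)\ge1-8W/W^*$.*

**Proof.** For a probability vector $\theta$ on $\mathcal F$, put $P_\theta=\sum_F\theta_FG(F)/c(F)$. By (3.5), $1/W^*=\max_\theta\lambda(P_\theta)$. Hence for every $r\ne0$ there is an $F\in\mathcal F$ with

$$r^TG(F)r\ge\frac{c(F)}{W^*}\,r^TA^{-1}r. \tag{3.8}$$

So the right side of (3.7) is at most $W^*$.

For the converse, let $\theta$ maximize $\lambda(P_\theta-\varepsilon uu^T)$, with $u$ as in Lemma 3.3. This eigenvalue is simple, so it is differentiable in $\theta$. Its partial derivatives are $v^TG(F)v/c(F)$, where $v>0$ is the eigenvector with $v^TA^{-1}v=1$. At a maximum over the simplex, no partial derivative exceeds their $\theta$-average. Thus

$$\frac{v^TG(F)v}{c(F)}\le v^TP_\theta v\le\frac1{W^*}+\varepsilon(u^Tv)^2\qquad(F\in\mathcal F).$$

Letting $\varepsilon\to0$ along a subsequence on which $v$ converges proves (3.7).

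(i) Given an error $e\ne0$, apply (3.8) to $r=Ae$ and make one step with this $F$ and parameter $\frac12$. Lemma 3.2(c) gives $GAG\preceq2G$ for $G=G(F)$. The new error $e'$ therefore satisfies

$$\|e'\|_A^2\le\|e\|_A^2-\tfrac12r^TGr\le\exp\Big(-\frac{c(F)}{2W^*}\Big)\|e\|_A^2.$$

Also $c(F)\le2W^*$, by (3.8) and Lemma 3.2(c). Repeat until the error vanishes or the work reaches $(2\ln4)W^*$. The error is then halved, and the work is at most $(2\ln4+2)W^*<5W^*$.

(ii) and (iii) Apply Lemma 3.4 to the normalized maximizer, and put $\xi=W/W^*$. By (3.7), $\sigma\le\sum_tc(\bar F_t)/W^*\le2\xi$. This proves both claims for parameters at most $1$.

For the standard cost we may take $\eta=(1-\rho_J)/(1+\rho_J)$. Since $\ell\le W/\operatorname{nnz}(A)$, (3.6) gives $\eta\ell\le\xi$. If $\xi\le1/8$, the right side of (3.3) is at least $1-4\xi-4\xi$. If $\xi>1/8$, there is nothing to prove. □

The run in (i) depends on the error and searches exponentially many patterns at each step. For one ordering we now replace it by a fixed cycle that can be computed efficiently.

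**Lemma 3.5.** *Let $F_1,\dots,F_L$ be symmetric patterns such that*

$$\sum_{k=1}^L2^{L-k}G(F_k)\succeq2A^{-1}. \tag{3.9}$$

*Then their cycle satisfies $\|H\|_A\le\frac12$.*

**Proof.** In this proof, adjoints and the order $\preceq$ refer to the energy inner product. The operators $X_k=\frac12G(F_k)A$ are self-adjoint, and $0\preceq X_k\prec I$. The error matrices of the successive cycles are

$$S_0=I,\qquad S_k=S_{k-1}(I-X_k)S_{k-1}.$$

They are self-adjoint and positive definite. Put $Y_k=S_k^{-1}-I$ and $Z_k=X_k(I-X_k)^{-1}$. Then

$$Y_k=2Y_{k-1}+Y_{k-1}^2+(I+Y_{k-1})Z_k(I+Y_{k-1}).$$

For real $x,g$ and $0\le\xi<1$ we have

$$g^2+\frac{\xi}{1-\xi}(x+g)^2-\xi x^2=\frac{(g+\xi x)^2}{1-\xi}\ge0.$$

Apply this to the coordinates of vectors $x$ and $g=Y_{k-1}x$ in an orthonormal eigenbasis of $X_k$. We obtain $Y_k\succeq2Y_{k-1}+X_k$. By (3.9), $Y_L\succeq\sum_k2^{L-k}X_k\succeq I$, and so $0\prec S_L\preceq\frac12I$. □

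**Theorem 3.2.** *Let $A$ be a symmetric M-matrix, and let $\mathcal O$ consist of one ordering. There are symmetric patterns $F_1\subseteq\dots\subseteq F_L$, with $L\le\log_2(7c_{\max})$, that satisfy (3.9) and whose cycle has work at most $13W^*$. For rational $A$, they can be computed in time polynomial in the encoding length of $A$ and the costs.*

*The cycle satisfies $\|H\|_A\le\frac12$. Its work is at most $208$ times that of any run in this ordering with the same property. For the standard cost, $L\le2\log_2n+4$.*

**Proof.** *Step 1: nested patterns.* For a symmetric array $p\in[0,1]^{n\times n}$, put

$$F(p,t)=\{(i,j):p_{ij}\ge t\},\qquad P(p)=\int_0^1G(F(p,t))\,dt,\qquad c(p)=c_0+\sum_{i,j}c_{ij}p_{ij}.$$

By (3.1),

$$P(p)_{ij}=\sum_{\pi:\,i\to j}\operatorname{wt}(\pi)\min_{(k,l)\in V(\pi)}p_{kl}. \tag{3.10}$$

Hence every entry of $P(p)$ is concave in $p$, and $|P(p)-P(p')|\le\max_{k,l}|p_{kl}-p'_{kl}|\,A^{-1}$. By Lemma 3.3(a), $f(p)=\lambda(P(p))$ is a minimum over nonnegative vectors. It is therefore concave, has Lipschitz constant $1$, and takes values in $[0,1]$.

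Let $(a_F)$ be optimal in (3.5). Put $a=\sum_Fa_F$ and $p^*_{ij}=a^{-1}\sum_{F\ni(i,j)}a_F$. For every walk,

$$a^{-1}\sum_{F\supseteq V(\pi)}a_F\le\min_{(k,l)\in V(\pi)}p^*_{kl}.$$

Consequently $P(p^*)\ge a^{-1}\sum_Fa_FG(F)$, and $f(p^*)\ge1/a$. The number $c(p^*)=W^*/a$ is an average of costs $c(F)$. Thus

$$1\le c(p^*)\le c_{\max},\qquad f(p^*)\ge c(p^*)/W^*\ge1/c_{\max}. \tag{3.11}$$

*Step 2: computation.* The matrix $P(p)$ is a convex combination of at most $n^2+1$ matrices $G(F)$. In the recursion (3.2), every reciprocal pivot is at most the largest entry of $A^{-1}$. Every reduced matrix is positive definite with diagonal no larger than that of $A$, so its entries are bounded in modulus by $\max_ia_{ii}$. Each of the at most $n$ stages therefore loses only polynomially many bits of accuracy. Hence $P(p)$, and then the smallest eigenvalue $f(p)$ of the symmetric definite pencil $(P(p),A^{-1})$, can be evaluated in time polynomial in the input length and the number of bits required.

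For every power $\beta$ of $1.02$ with $\max(1,c_0)<\beta\le1.02c_{\max}$, apply Lemma 2.3 on the polytope $\{p:c(p)\le\beta\}$, with $\varepsilon=1/(50c_{\max})$. Keep the triple $(\beta,p,\mu)$ with the largest $\mu/\beta$.

One of these values satisfies $c(p^*)<\beta\le1.02c(p^*)$. For it, (3.11) gives $\mu\ge0.98c(p^*)/W^*$. Since $1.02/0.98<13/12$, the retained triple satisfies

$$c(p)\le\beta,\qquad 0<\mu\le f(p),\qquad \frac1\mu\le\frac\beta\mu\le\frac{13}{12}W^*. \tag{3.12}$$

Such a triple exists for real $A$ as well, by exact maximization.

*Step 3: the cycle.* Let $L$ be the least integer with $2^L\mu\ge3$. Then $2^L<6/\mu<7c_{\max}$. Put $F_k=F(p,2^{-k})$. Splitting the integral at the points $2^{-k}$ and using Lemma 3.2(a), we get

$$P(p)\le\sum_{k=1}^L2^{-k}G(F_k)+2^{-L}A^{-1}.$$

By Lemma 3.3(a), $\lambda\big(\sum_k2^{L-k}G(F_k)\big)\ge2^L\mu-1\ge2$. This is (3.9).

The numbers $2^{-k}$ not exceeding $p_{ij}$ sum to at most $2p_{ij}$. So, by (3.12), the work is at most

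$$\sum_{k=1}^L2^{L-k}c(F_k)\le2^{L+1}c(p)\le12\beta/\mu\le13W^*.$$

The remaining claims follow from Lemma 3.5, Theorem 3.1(ii) and the bound $c_{\max}\le2n^2$ for the standard cost. □

**Theorem 3.3.** *Let $A$ be a symmetric M-matrix, let $\mathcal O$ consist of one ordering, and use the standard cost. For every $K\ge1$ there is a run with at most $K$ distinct patterns, with $\|H\|_A\le\frac12$, and with work at most*

$$26\,n^{1/(K+1)}\,W^*.$$

**Proof.** Put $R=n^{1/(K+1)}$, and let $W\le13W^*$ be the work of the cycle of Theorem 3.2. If $W\ge nR^K=n^2/R$, use the complete factorization. It solves (1.1) in one step, at a cost of at most $2n^2\le2RW$.

Otherwise, the cost of each pattern used by the cycle lies in one of the $K$ intervals $[nR^j,nR^{j+1})$, $0\le j<K$. Replace each pattern by the largest pattern of the chain whose cost lies in the same interval. At most $K$ patterns remain, and the work grows by a factor of at most $R$. Because the patterns are nested, each $G(F_k)$ can only increase entrywise. By Lemma 3.3(a), (3.9) still holds, and Lemma 3.5 applies. □

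For the standard cost, diagonal positions are free. We may add all of them, so that the patterns of Theorems 3.2 and 3.3 define ordinary ILU factorizations of $A$.

**Corollary 3.4.** *Let $A$ be an H-matrix with symmetric comparison matrix. Fix an ordering and use the standard cost. The cycle constructed for $\langle A\rangle$, with full domains, satisfies $\rho(H)\le\frac12$ when it is applied to $A$. Its work is at most $208$ times that of any run in this ordering, with $N_k=0$ and parameters at most $1$, that achieves $\rho(H)\le\frac12$ for all matrices with this comparison matrix.*

**Proof.** Each update has error matrix $\frac12I+\frac12(LU)^{-1}N$. By Lemma 2.2, $|H|$ is bounded entrywise by the error matrix of the cycle for $\langle A\rangle$, whose spectral radius is at most $\frac12$. The second claim is Theorem 3.1(iii) applied to $\langle A\rangle$. □

**Remark 3.1.** The cycle needs no outer splitting, no nonscalar weight, and only the inner parameter $\frac12$. Thus, for symmetric M-matrices in one ordering and within the range of Definition 2.2, the $K+1$ parameters of [8] can save at most a constant factor of work over it. The next section shows that the number of patterns can change the order of the work.

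## 4. Examples

The statements in this section are proved; no floating-point experiments are involved. We use the standard cost throughout.

**Example 4.1.** Fix $K\ge1$, let $R$ be a sufficiently large power of $16$, and put

$$\nu=R^{K+1},\qquad m_j=(\nu R^j)^{1/2},\qquad \tau_j=R^{K-j},\qquad t=\lceil20\ln(2\nu)\rceil,\qquad \gamma=\frac1{2048\,t^4}.$$

The numbers $m_0<\dots<m_{K+1}=\nu$ are perfect squares, and $m_0\ge4t$ for large $R$. For $\zeta\in\mathbb R$ and $x\in\mathbb R^m$, let

$$\mathcal E_m(\zeta,x)=\frac1m\|x-\zeta\mathbf 1\|_2^2+\frac{3t}m\,x^T(I-\Theta_m)x.$$

For $0\le j\le K$, let $A_j$ be the matrix of the quadratic form

$$\zeta^2/\tau_j+\mathcal E_\nu(\zeta,x)+\nu\,\mathcal E_{m_j}(\zeta,x'). \tag{4.1}$$

Its graph consists of a hub $z_j$, which carries $\zeta$, joined to two expanders. One has size $\nu$ and strength $1$, and the other has size $m_j$ and strength $\nu$.

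Put $A=A_0\oplus\dots\oplus A_K$. This is a symmetric M-matrix with $O(n)$ nonzeros, and $\nu\le n\le3(K+1)\nu$. Since $A_j\mathbf 1$ is the hub's unit vector divided by $\tau_j$, we have $(A^{-1})_{z_jz_j}=\tau_j$.

**Lemma 4.1.** *Let $F$ be a pattern in any ordering, and let $z=z_j$. If $|F|\le\gamma\nu^2$, then $G(F)_{zz}\le1/\gamma$. If $|F|\le\gamma m_j^2$, then $G(F)_{zz}\le1/(\gamma\nu)$.*

**Proof.** Consider an expander attached to $z$, of size $m$ and strength $\alpha$, and assume $|F|\le\gamma m^2$. We show that $G(F)_{zz}\le1/(\alpha\gamma)$.

Since $0.95^t\le1/(2\nu)$, all entries of $\Theta_m^s$ with $s\ge t$ lie in $[1/(2m),2/m]$. Let $X_0,\dots,X_{3t}$ be the Markov chain with matrix $\Theta_m$ and a uniform start. Let $S$ consist of the last $\lfloor m/(4t)\rfloor\ge m/(8t)$ vertices of the expander in the ordering.

By a union bound, $X_t,\dots,X_{2t}$ all avoid $S$ with probability at least $\frac12$. Given these states, $X_0$ and $X_{3t}$ are independent, and each lies in $S$ with probability at least $1/(16t)$. All three events thus occur with probability at least $1/(512t^2)$.

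When they do, let $r$ be the last visit to $S$ before time $t$, and let $s$ be the first visit after time $2t$. Then $(X_r,X_s)\in V(X_0,\dots,X_{3t})$. There are $t^2$ possible pairs of times. For each fixed pair, $(X_r,X_s)\in F$ has probability at most $2|F|/m^2\le2\gamma$. Hence the walk is inadmissible with probability at least

$$\frac1{512t^2}-2\gamma t^2=\frac1{1024t^2}.$$

Now write $A=D-B$ with $d_z=a_{zz}$, and with $d_i=\alpha(3t+1)/m$ on each expander of size $m$ and strength $\alpha$. The matrix $D^{-1}B$ defines a substochastic chain. Let $q$ be the probability that this chain, started at $z$, makes its first return to $z$ along an admissible walk. An admissible closed walk at $z$ is a concatenation of such returns. So (3.1) gives $d_zG(F)_{zz}\le1/(1-q)$.

With probability $\alpha/d_z$, the chain enters the expander under consideration, at a uniform vertex. It then makes $3t$ steps of $\Theta_m$ with probability $(3t/(3t+1))^{3t}\ge\frac13$, independently of the vertices visited. Therefore

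$$1-q\ge\frac{\alpha}{3072\,t^2d_z}\ge\frac{\alpha\gamma}{d_z},$$

which proves the claim. □

**Theorem 4.1.** *For every fixed $K\ge1$, the matrices of Example 4.1 have the following properties. The implied constants depend only on $K$.*

(i) *In every ordering, some run with $K+1$ distinct patterns has $\|H\|_A\le\frac12$ and work $O(n^{2-1/(K+1)}\log n)$.*

(ii) *For any $K$ patterns, each with its own ordering, there is an initial error that no run using these patterns halves with work less than $\Omega(n^2/\log^8n)$.*

*Hence the exponent in Theorem 3.3 cannot be lowered.*

**Proof.** (i) Let $F^{(j)}$ contain the whole diagonal and all pairs within the set formed by $z_j$ and its expander of size $m_j$. By (3.1), $G(F^{(j)})$ is the inverse of the corresponding block diagonal part of $A$.

On the $j$th block, that part is obtained from (4.1) by replacing $\mathcal E_\nu$ by its diagonal. This diagonal form is at most $\zeta^2+(3t+1)\|x\|_2^2/\nu$. If $E$ is the value of (4.1), then $\zeta^2\le\tau_jE$ and $\|x\|_2^2/\nu\le2\tau_jE$. The modified form is therefore at most $(6t+4)\tau_jE\le10t\tau_jE$.

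Let $\kappa$ be the power of two in $[20t,40t)$. It follows that

$$\sum_{j=0}^K\kappa\tau_jG(F^{(j)})\succeq2A^{-1}.$$

The coefficients are distinct powers of two. So Lemma 3.5 applies, with empty patterns at the unused levels. Since $c(F^{(j)})=O(\nu R^j)$, the work is $\sum_j\kappa\tau_jc(F^{(j)})=O(t\nu R^K)$, as claimed.

(ii) One of the $K+1$ intervals $(\gamma m_j^2,\gamma m_{j+1}^2]$, $0\le j\le K$, contains none of the $K$ numbers $|\bar F|$. Fix that $j$ and put $z=z_j$. We have $c(F)\ge|\bar F|/2$ and $\tau_jm_{j+1}^2=\nu^2$. By Lemmas 4.1 and 3.2(a), each of the given patterns falls under one of three cases:

- $|\bar F|\le\gamma m_j^2$, where $G(\bar F)_{zz}\le1/(\gamma\nu)$ and $c(F)\ge\nu$;
- $\gamma m_{j+1}^2<|\bar F|\le\gamma\nu^2$, where $G(\bar F)_{zz}\le1/\gamma$ and $c(F)\ge\gamma\nu^2/(2\tau_j)$;
- $|\bar F|>\gamma\nu^2$, where $G(\bar F)_{zz}\le\tau_j$ and $c(F)\ge\gamma\nu^2/2$.

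In every case,

$$G(\bar F)_{zz}/\tau_j\le2c(F)/(\gamma\nu)^2.$$

Apply Lemma 3.4 with $v$ equal to the unit vector at $z$ divided by $\sqrt{\tau_j}$. A run of work $W$ has $\sigma\le2W/(\gamma\nu)^2$ and $\ell\le W/\nu$. The Rayleigh quotient of the indicator vector of one block gives $1-\rho_J\le1/\nu$, so we may take $\eta=1/\nu$.

If $W\le(\gamma\nu)^2/16$, the right side of (3.3) is at least $\frac34-\frac12(\exp(\gamma^2/4)-1)>\frac12$. Halving the error $A^{-1}v$ therefore requires work greater than $(\gamma\nu)^2/16=\Omega(n^2/\log^8n)$. □

**Example 4.2.** Let $A$ be the Dirichlet Laplacian on the grid $\{1,\dots,m\}^d$, with diagonal entries $2d$ and entries $-1$ between neighbours. Thus $n=m^d$. Let $\mathcal O$ consist of the natural (lexicographic) ordering. For $d=2$ this is the diffusion part of the test matrices in [8].

**Theorem 4.2.** *In Example 4.2, $W^*=\Theta(n^{3/2})$ for $d=2$. For $d=3$, $W^*=\Omega(n^{5/3}/\log n)$ and $W^*=O(n^{5/3})$. The upper bounds are attained by the band factorization and the Jacobi splitting, respectively.*

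**Proof.** For $d=2$, the band pattern gives the exact factorization and costs $O(m^3)$. For $d=3$, (3.6) gives $O(m^5)$.

For the lower bounds, take $v=\mathbf 1$ in (3.7). Projection on the lowest sine eigenvector shows that $\mathbf 1^TA^{-1}\mathbf 1=\Omega(m^{d+2})$. It remains to bound $\mathbf 1^TG(F)\mathbf 1$. Below, $C$ and $\kappa$ denote positive absolute constants.

Give each $s$-step nearest-neighbour walk in $\mathbb Z^d$ the mass $(2d)^{-s}$. Let $\mu_s$ be the total mass of those that stay in the grid and are admissible for $F$. Then $\mu_s$ is nonincreasing, $\mu_0\le|F|$, and

$$\mathbf 1^TG(F)\mathbf 1=\frac1{2d}\sum_{s\ge0}\mu_s.$$

Call the most significant coordinate the *height*. An *$h$-dip* is a segment whose endpoints have the same height, whose interior lies strictly lower, and which descends at least $h$ levels. In an admissible walk, the endpoints of every dip form a pair in $F$.

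A random walk started at $i$ begins with an $h$-dip ending at a given $j$ with probability at most $Ch^{-d}$. Indeed, the descent has probability at most $1/h$ by gambler's ruin. The horizontal displacement during the return has characteristic function $\chi(\theta)^h$, where

$$\chi+\chi^{-1}=2+2\sum_{k=1}^{d-1}(1-\cos\theta_k),\qquad 0<\chi(\theta)\le\exp(-\kappa|\theta|)\quad\text{on }[-\pi,\pi]^{d-1}.$$

By Fourier inversion, its point probabilities are at most $Ch^{1-d}$.

Define the *depth* of a walk as the largest $h\in\{1,2,4,\dots\}$ for which some point lies at least $2h$ levels below both an earlier and a later point. The depth is $0$ if there is no such $h$. We need two estimates for $h\ge1$.

First, a walk of depth $h$ contains at least $h$ different $h$-dips, one for each level from $h$ to $2h$ above that point. Summing over their starting times and over the pairs in $F$, we see that the admissible $s$-step walks of depth $h$ have mass at most $Cs|F|h^{-d-1}$.

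Second, an $s$-step random walk has depth at most $h$ with probability at most $C\exp(-\kappa s/h^2)$. This holds because disjoint stretches of $Ch^2$ steps are independent, and each falls by $4h$ and then rises by $4h$ with probability bounded away from zero.

Split a walk of $2s$ steps into halves, and let $h$ be the larger of their depths. The increments of either half are independent of the other half. Apply the first estimate to a half of depth $h$ and the second to the other half. Including the case $h=0$, we obtain for $s\ge1$

$$\mu_{2s}\le C|F|\exp(-\kappa s)+C|F|\sum_{h=1,2,4,\dots}s\,h^{-d-1}\exp(-\kappa s/h^2)\le C|F|\,s^{-(d-1)/2}.$$

The expected exit time from the grid is $O(m^2)$ from every start, so $\sum_{s\ge m^2}\mu_s\le Cm^2\mu_{m^2}$. Hence $\mathbf 1^TG(F)\mathbf 1$ is $O(|F|m)$ for $d=2$ and $O(|F|\log m)$ for $d=3$. Since $c(F)\ge|F|$, (3.7) gives both lower bounds. □

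## 5. Conclusion

For a symmetric M-matrix and relaxation parameters in the range of Definition 2.2, formula (3.7) determines the work of the best ILU multisplitting method up to an absolute constant. For a prescribed ordering and the standard cost, logarithmically many nested patterns attain it and can be found in polynomial time. The worst-case price of using only $K$ patterns is $n^{1/(K+1)}$, up to logarithmic factors.

These results concern the total work needed to halve the error. Repeating the cycle reaches relative accuracy $\varepsilon$ with work $13W^*\lceil\log_2(1/\varepsilon)\rceil$, and we do not claim that this logarithm is necessary. Parallel time, factorization and pattern selection are not counted, and the selection procedure, although polynomial, is not meant to be practical. The lower bounds do not cover Krylov acceleration or parameters above $2/(1+\rho_J)$, both of which appear in the experiments of [8]. Nor do they cover factorizations with reweighted entries, such as those of [20]. General nonsymmetric M-matrices and the efficient choice of the ordering remain open.

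## References

[1] D.P. O'Leary, R.E. White, Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Algebraic Discrete Methods 6 (1985) 630–640.

[2] M. Neumann, R.J. Plemmons, Convergence of parallel multisplitting iterative methods for M-matrices, Linear Algebra Appl. 88–89 (1987) 559–573.

[3] A. Frommer, G. Mayer, Convergence of relaxed parallel multisplitting methods, Linear Algebra Appl. 119 (1989) 141–152.

[4] R. Bru, V. Migallón, J. Penadés, D.B. Szyld, Parallel, synchronous and asynchronous two-stage multisplitting methods, Electron. Trans. Numer. Anal. 3 (1995) 24–38.

[5] J. Mas, V. Migallón, J. Penadés, D.B. Szyld, Nonstationary parallel relaxed multisplitting methods, Linear Algebra Appl. 241–243 (1996) 733–747.

[6] J.A. Meijerink, H.A. van der Vorst, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix, Math. Comp. 31 (1977) 148–162.

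[7] J.H. Yun, Convergence of nonstationary multisplitting methods using ILU factorizations, J. Comput. Appl. Math. 180 (2005) 245–263.

[8] G.-H. Cheng, T.-Z. Huang, Y.-F. Jing, L.-T. Zhang, Convergence behaviors of multisplitting methods with $K+1$ relaxed parameters, J. Comput. Appl. Math. 229 (2009) 61–69.

[9] L. Elsner, Comparisons of weak regular splittings and multisplitting methods, Numer. Math. 56 (1989) 283–289.

[10] J. Scott, M. Tůma, Backward error and scaling in level-based ILU(k) and IC(k) preconditioners, arXiv:2611.30282, 2026.

[11] M. Griebel, P. Oswald, On the abstract theory of additive and multiplicative Schwarz algorithms, Numer. Math. 70 (1995) 163–180.

[12] M. Griebel, P. Oswald, Greedy and randomized versions of the multiplicative Schwarz method, Linear Algebra Appl. 437 (2012) 1596–1610.

[13] R.M. Gower, P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015) 1660–1690.

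[14] D.J. Rose, R.E. Tarjan, Algorithmic aspects of vertex elimination on directed graphs, SIAM J. Appl. Math. 34 (1978) 176–197.

[15] V. Chandrasekaran, J.K. Johnson, A.S. Willsky, Estimation in Gaussian graphical models using tractable subgraphs: a walk-sum analysis, IEEE Trans. Signal Process. 56 (2008) 1916–1930.

[16] A. Atamtürk, A. Gómez, Strong formulations for quadratic optimization with M-matrices and indicator variables, Math. Program. 170 (2018) 141–176.

[17] P. Liu, A. Atamtürk, A. Gómez, S. Küçükyavuz, Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators, arXiv:2404.04236, 2024.

[18] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 235–257.

[19] R.J. Lipton, D.J. Rose, R.E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.

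[20] Y.T. Lee, R. Peng, D.A. Spielman, Sparsified Cholesky solvers for SDD linear systems, arXiv:1506.08204, 2015.

[21] A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[22] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[23] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.
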